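\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CN}{\mathcal N_C}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Shannon Theoretic Limits on Noisy Compressive Sampling with One Matrix for All Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many noisy measurements are needed when a single Gaussian matrix must serve every signal in $\mathbb C^M$ with $L$ non-zero coefficients, where $L\to\infty$ and $L=o(M)$. For recovering any fixed fraction of the support, the sharp threshold is $L\log(M/L)/C(S)$, where $S$ is the signal-to-noise ratio and $C(S)=2\log(1+v)-v/(1+v)$ with $v(1+v)=S$. This is the capacity per antenna of a large square MIMO channel. It is strictly below the capacity $\log(1+S)$ that governs signals chosen independently of the matrix. For $S\le2$, the same function gives the threshold for energy recovery and the exact fixed-design minimax risk. For confidence sets, with $L\le M^{1/12}$, we find the threshold at every $S$: beyond $S=2$ the capacity becomes $\frac12\log(8S/e)$. Finally, for almost complete support recovery, no power-constrained matrix attains $\log(1+S)$, and Gaussian matrices are within $o(1)$ nats of the best possible as $S\to\infty$.
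\end{abstract}

\section{Introduction}

Let $\Sigma$ be the set of vectors in $\mathbb C^M$ with at most $L$ non-zero coefficients. In noisy compressive sampling \cite{CT,Don}, a signal $x\in\Sigma$ is observed through
\begin{equation}
y=Ax+n,\qquad n\sim\CN(0,\nu^2I_N),
\end{equation}
where $A$ is an $N\times M$ matrix. The basic question is how small $N$ can be.

Wainwright \cite{Wai} studied this question for exact recovery of the support. Ak\c{c}akaya and Tarokh \cite{AT} considered recovering most of the support or most of the energy, which is possible at a constant signal-to-noise ratio. They obtained sufficient conditions from a joint typicality decoder. They obtained necessary conditions by viewing $Ax$ as a codeword for a multiple input single output (MISO) channel, whose capacity is $\log(1+S)$. Related converses appear in \cite{ASZ,RG}. Later work showed that $L\log(M/L)/\log(1+S)$ is the sharp threshold for signals with equal magnitudes in several regimes \cite{JKR,JB,SC,RXZ}. (We quote results for the real model in their complex form.)

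These thresholds concern a signal that is independent of the matrix. The corollaries in \cite{AT} pass from the ensemble to a single matrix, but the set of good matrices still depends on the signal. A sensing device is built once, and one would like it to work for every signal, with the probability of error taken over the noise alone. This is the maximal error criterion of Shannon theory, and the fixed-design minimax criterion of statistics.

Much less is known under this criterion. Restricted isometry arguments \cite{CT} and minimax bounds \cite{RWY,Ver,CD} give the order of the squared error when $L\log(M/L)/N$ is bounded. Sharp constants are known when this ratio tends to zero \cite{SuC,GGWM}, and Guo et al.\ \cite{GGWM} list the sharp fixed-design risk as an open problem. The two orders of quantifiers have been separated for the $\ell_\infty$ loss \cite{CLTZ}. In point-to-point coding, maximal and average error give the same capacity, because bad codewords can be discarded. Sparse signals cannot be discarded, and in this respect the problem resembles the multiple access channel \cite{Due}.

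In this paper, we find the maximal error thresholds of Gaussian matrices. The MISO capacity is replaced by a strictly smaller function. We attain it by refining the decoder of \cite{AT}, and we show that the loss cannot be removed by any choice of matrix.

Section \ref{sec:main} defines the error metrics and states the results. Sections \ref{sec:ach} and \ref{sec:conv} prove the achievability and converse theorems. Section \ref{sec:lin} gives the consequence for linear sparsity.

\section{Main Results}\label{sec:main}

Logarithms are natural. All limits are taken along a sequence of triples $(M,L,N)$ with
\begin{equation}\label{regime}
L\to\infty,\qquad \frac LM\to0,\qquad \frac{L\log(M/L)}N\to R\in(0,\infty).
\end{equation}
We call $R$ the rate. Note that $L=o(N)$. A Gaussian matrix has independent $\CN(0,1)$ entries, and ``with high probability'' means with probability tending to one over the matrix.

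We keep the numbering of \cite{AT} for Error Metrics 2 and 3, and add squared error and confidence sets \cite{NG}. Each metric has a fixed parameter $S>0$. Also $\alpha,\gamma\in(0,1)$ are fixed.

\begin{itemize}
\item \emph{Error Metric 2.} The signal has exactly $L$ non-zero entries, each of modulus at least $\mu$, and $S=L\mu^2/\nu^2$. The decoder outputs a set $\mathcal J$ of $L$ indices. It succeeds if $|\mathcal J\cap\supp x|>(1-\alpha)L$.
\item \emph{Error Metric 3.} The signal has exactly $L$ non-zero entries and energy $\|x\|^2=P$, and $S=\gamma P/\nu^2$. The decoder outputs a set $\mathcal J$ of $L$ indices. It succeeds if $\sum_{j\in\mathcal J}|x_j|^2>(1-\gamma)P$.
\item \emph{Error Metric 4.} The signal is any element of $\Sigma$. The decoder outputs $\hat x\in\mathbb C^M$. It succeeds if $\|\hat x-x\|^2\le S\nu^2$.
\item \emph{Error Metric 5.} The signal is any element of $\Sigma$. The decoder outputs a set of diameter at most $\sqrt{2S}\,\nu$. It succeeds if the set contains $x$.
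\end{itemize}

Decoders may be randomized, and they know $A$, $L$, $\nu$ and the parameters of the metric. For each metric, define
$$p_{\max}(A)=\inf_{\rm decoders}\ \sup_x\ \PP(\text{failure}\mid A,x).$$
The thresholds are given by two functions:
\begin{align}
C(S)&=2\log(1+v)-\frac v{1+v},\qquad v=\frac{\sqrt{1+4S}-1}2,\\
C_*(S)&=\begin{cases}C(S),&S\le2,\\ \frac12\log(8S/e),&S\ge2.\end{cases}
\end{align}

\begin{thm}\label{thm1} (Achievability for Error Metric 2) Let $A$ be Gaussian and $R<C(S)$. Then there is $c>0$ such that $p_{\max}(A)\le e^{-cN}$ with high probability.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:ach}. \end{IEEEproof}

\begin{thm}\label{thm2} (Converse for Error Metric 2) Let $A$ be Gaussian and $R>C(S)$. Then $p_{\max}(A)\to1$ in probability.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:one}. \end{IEEEproof}

\begin{thm}\label{thm3} (Achievability for Error Metrics 3, 4 and 5) Let $A$ be Gaussian and $R<C_*(S)$. Then $p_{\max}(A)\to0$ in probability for each of these metrics.
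\end{thm}
\begin{IEEEproof} See Section \ref{ss:ach}. \end{IEEEproof}

\begin{thm}\label{thm4} (Converse for Error Metrics 3, 4 and 5) Let $A$ be Gaussian.

(a) If $R>C(S)$, then $p_{\max}(A)\to1$ in probability for each of these metrics.

(b) Let $L\le M^{1/12}$. Then $p_{\max}(A)\ge\frac12-o(1)$ with high probability, for Error Metric 5 if $R>C_*(S)$, and for Error Metric 4 if $R>C_*(2S)$.
\end{thm}
\begin{IEEEproof} See Sections \ref{ss:one} and \ref{ss:two}. \end{IEEEproof}

\begin{coro}\label{coro} (Minimax Risk) Let $A$ be Gaussian, and let
$$\mathcal R(A)=\nu^{-2}\inf_{\hat x}\sup_{x\in\Sigma}\E\big[\|\hat x-x\|^2\mid A\big].$$
If $R\le C(2)=\log4-\frac12$, then $\mathcal R(A)\to C^{-1}(R)$ in probability. If $R>C(2)$ and $L\le M^{1/12}$, then with high probability
$$\tfrac1{16}e^{2R+1}-o(1)\le\mathcal R(A)\le\tfrac18e^{2R+1}+o(1).$$
\end{coro}
\begin{IEEEproof} The upper bounds are proved in Section \ref{ss:ach}. The first lower bound follows from Theorem \ref{thm4}(a), and the second is proved in Section \ref{ss:two}. \end{IEEEproof}

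\begin{thm}\label{thm5} (Converse for Arbitrary Matrices) Consider any sequence of matrices with $\|A\|_F^2\le(1+o(1))NM$. If $p_{\max}(A)\to0$ for Error Metric 2, then $(1-\alpha)R\le\bar C(S)$, where
$$\bar C(S)=\inf_{0<\lambda\le C(S)/2}\ \ \max_{0\le s\le\log(1+\lambda)/\lambda}\big[\log(1+\lambda)-\lambda s+\log(1+sS)\big].$$
Moreover $C(S)\le\bar C(S)<\log(1+S)$ for all $S$, and both $C(S)$ and $\bar C(S)$ equal $\log S-1+o(1)$ as $S\to\infty$.
\end{thm}
\begin{IEEEproof} See Section \ref{ss:all}. \end{IEEEproof}

\subsection{Discussion of the Results}

Theorems \ref{thm1} and \ref{thm2} give an all-or-nothing threshold, since $C(S)$ does not depend on $\alpha$. The function $C$ is the Shannon transform of the Marchenko--Pastur law of ratio one \cite{VS}, that is, the capacity per antenna of a large square MIMO channel with independent fading. At $S=10$ it equals $1.89$, while $\log(1+S)=2.40$. Serving all signals then costs $27\%$ more measurements than the MISO bound suggests. By Theorem \ref{thm5}, when $\alpha$ is small, every matrix falls short of the MISO capacity, and at high $S$ every matrix loses the one nat that Gaussian matrices lose.

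To explain the formula, put $\Lambda(t)=t-1-\log t$. Among signals of energy $S\nu^2$, a fraction of about $e^{-N\Lambda(v/S)}$ is received with power only $v\nu^2$. These signals form a code of rate $R-\Lambda(v/S)$ for a channel of capacity $\log(1+v)$, and the worst $v$ gives $C(S)$. The main work is to prove that no other choice of signals, however it depends on $A$, is worse.

The second branch of $C_*$ has a different cause. Coefficients that are dominated by the noise, which \cite{AT} sets aside in its converse for Error Metric 3, can be chosen to imitate a prescribed shift of $y$. They then act as adversarial noise on the other coefficients. For Error Metrics 4 and 5, this halves the pre-log factor.

Several questions remain. For $S>2$, the thresholds for Error Metrics 3 and 4 are only bounded here. We do not know how far the condition $L\le M^{1/12}$ can be relaxed, or whether $\bar C$ can be replaced by $C$. Exact support recovery (Error Metric 1 of \cite{AT}) is not treated. Our decoder, like that of \cite{AT}, uses exhaustive search.

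\section{Achievability Proofs}\label{sec:ach}

\subsection{Notation}

By scaling, we take $\nu=1$ in all proofs. For $z,z'\in\mathbb C^N$ we use the normalized norm and inner product
$$|z|^2=\|z\|^2/N,\qquad\langle z,z'\rangle=z^*z'/N.$$
The submatrix with columns indexed by $B$ is $A_B$. The projections onto a subspace $U$ and its orthogonal complement are $\Pi_U$ and $\Pi_U^\perp$. For an index set $G$ put $\rho(G)=R|G|/L$, and put $\rho(w)=\rho(\supp w)$.

Let $F(v,p)=\log(1+v)+\Lambda(v/p)$. Since $\partial_vF=1/p-1/(v(1+v))$, we have
\begin{equation}\label{Cvar}
C(p)=\min_{v>0}F(v,p),
\end{equation}
with the minimum at $v(1+v)=p$. The substitution $v=sp$ shows that $C$ is concave. Also $C(0)=0$, and $pC'(p)=v/(1+v)$ is positive, increasing, and equal to $\frac12$ at $p=2$. Hence
\begin{equation}\label{Cstar}
C_*(D)=\min_{0<p\le D}\Big[C(p)+\frac12\log\frac Dp\Big].
\end{equation}

\subsection{Joint Typicality}

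The usual analysis of joint typicality needs $y$ to be independent of the columns outside the true support. This fails when $x$ depends on $A$. We show instead that, for every $y$, deleting $O(L)$ columns restores the bounds that independence would give.

For a subspace $U\subset\mathbb C^N$, put $\Phi_U(0)=0$ and, for $w\ne0$,
\begin{equation}\label{Phi}
\Phi_U(w)=\frac{|\Pi_UAw|^2}{\|w\|^2}+\Lambda\Big(\frac{|\Pi_U^\perp Aw|^2}{\|w\|^2}\Big).
\end{equation}
A \emph{triple} $(G,w,w')$ consists of an index set and two vectors such that $G$, $\supp w$ and $\supp w'$ are pairwise disjoint and each has size at most $L$. The union of these three sets is called its set of indices.

\begin{lem}\label{lem:reg} Fix $\delta\in(0,1)$ and $K\ge1$. There is a constant $K'$ such that a Gaussian matrix has the following properties with high probability.

(a) Every $w\ne0$ with at most $2L$ non-zero entries satisfies $\Lambda(|Aw|^2/\|w\|^2)\le\rho(w)+\delta$.

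(b) For every $y\in\mathbb C^N$ and every $B$ with $|B|\le KL$, there is $B'\supset B$ with $|B'|\le K'L$ for which the following holds. Let $V=\spn(y,A_B)$. For every triple with no index in $B'$, the space $U=V+\spn A_G$ satisfies
\begin{equation}\label{reg}
\Phi_U(w)+\Phi_U(w')\le\rho(G)+\rho(w)+\rho(w')+\delta .
\end{equation}
\end{lem}

We first record three consequences. There are $c_1,c_2>0$, depending only on $R$, such that
\begin{equation}\label{rip}
c_1\|w\|\le|Aw|\le c_2\|w\|,\qquad c_1\|g\|\le|\Pi_V^\perp Ag|
\end{equation}
for $w$ as in (a) and for $g\in\Sigma$ vanishing on $B'$. The last bound comes from the triple $(\emptyset,g,0)$. If $z=z_1+Ag$, with $z_1\in V$ and $g$ supported on $G$, it gives $\|g\|\le|z|/c_1$. Thus
\begin{equation}\label{split}
\text{every $z\in U$ is $z_1+z_2$ with $z_1\in V$, $z_2\in\spn A_G$ and $|z_1|,|z_2|=O(|z|)$.}
\end{equation}
Part (a) is the usual union bound for restricted isometry constants \cite{CT}; see \cite{DJPY} for its sharpness at fixed $L$. Part (b) uses the disjointness argument of Erd\H{o}s and Tetali \cite{ET}.

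\begin{IEEEproof}
Fix $w\neq0$, a subspace $U$ of dimension $k=o(N)$, and $\theta\in(0,1)$. After multiplication by $N$, the two ratios in (\ref{Phi}) are independent Gamma variables with shapes $k$ and $N-k$. By Stirling's formula,
$$\E e^{\theta N\Phi_U(w)}=\Big(\frac Ne\Big)^{\theta N}(1-\theta)^{-(1-\theta)N}\,\frac{\Gamma((1-\theta)N-k)}{\Gamma(N-k)}=e^{o(N)}.$$
Take $\theta$ close to one. For disjointly supported $w,w'$, for $0\le a\le3R$ and for large $M$, Markov's inequality gives
\begin{equation}\label{ld}
\PP\big(\Phi_U(w)+\Phi_U(w')>a+\delta/2\big)\le e^{-N(a+\delta/3)}.
\end{equation}

Let $\epsilon\in(0,\frac12)$ be a small constant. For each non-empty set of at most $2L$ indices, choose an $\epsilon$-net of the unit sphere on that set. We may take it to consist of at most $(3/\epsilon)^{4L}$ vectors, each with exactly that support. Let $\mathcal M$ be the union of these nets and $\{0\}$. Since $\binom Mk\le e^L(M/L)^k$,
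\begin{equation}\label{kraft}
\sum_{w\in\mathcal M}e^{-N\rho(w)}=e^{o(N)},\qquad\sum_{|G|\le L}e^{-N\rho(G)}=e^{o(N)}.
\end{equation}

By (\ref{ld}) with $U=\{0\}$ and $w'=0$, part (a) holds on $\mathcal M$ with $\delta/2$ in place of $\delta$, with high probability. The norm of a linear map is at most twice its maximum on a $\frac12$-net. So $|Aw|=O(\|w\|)$ for all $w$ with at most $2L$ non-zero entries.

We will use the following continuity property. If $\|w\|=1$ and $\Phi_U(w)\le3R+1$, then $|Aw|$ is bounded above and $|\Pi_U^\perp Aw|$ is bounded below. Changing $w$ by $\epsilon$ within its support, and $\Pi_U$ by $O(\epsilon)$ in operator norm, therefore changes $\Phi_U(w)$ by $O(\epsilon)$. The constants depend only on $R$. This proves (a) when $\epsilon$ is small.

For (b), fix $B$ and condition on $A_B$. Choose an $\epsilon$-net of the unit vectors orthogonal to the columns of $A_B$, of size at most $(3/\epsilon)^{2N}$, and add $0$ to it. For a point $y_0$ of this net, let $V_0=\spn(y_0,A_B)$. Call a triple \emph{bad} if it has no index in $B$, if $w,w'\in\mathcal M$, and if it violates (\ref{reg}) with $V_0$ and $\delta/2$ in place of $V$ and $\delta$.

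Apply (\ref{ld}) conditionally on $A_G$, and sum using (\ref{kraft}). The expected number of bad triples is at most $e^{-\delta N/4}$. Triples with disjoint index sets are bad independently of each other. So the probability that there are $k_0$ bad triples with pairwise disjoint index sets is at most $e^{-k_0\delta N/4}$. There are only $e^{O(N)}$ pairs $(B,y_0)$. For a large constant $k_0$, with high probability no pair has $k_0$ such triples.

Now let $y$ and $B$ be given. Choose $y_0$ with $\|\Pi_V-\Pi_{V_0}\|\le2\epsilon$. Form $B'$ by adding to $B$ the indices of a maximal disjoint family of bad triples. Then $|B'|\le(K+3k_0)L$, and no triple avoiding $B'$ is bad.

The triples $(\emptyset,g,0)$ and continuity give the last bound in (\ref{rip}), and hence (\ref{split}), for both $V_0$ and $V$. Thus each unit vector in either of the spaces $U$ and $U_0=V_0+\spn A_G$ is within $O(\epsilon)$ of the other space. It follows that $\|\Pi_U-\Pi_{U_0}\|=O(\epsilon)$. Continuity now gives (\ref{reg}) for all triples avoiding $B'$.
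\end{IEEEproof}

We next describe the decoder. It has two small parameters, $\eta$ and $\delta$. It begins with the standard splitting of a Gaussian observation: it draws $\tilde n\sim\CN(0,I_N)$ and forms
$$y_1=\frac{y+\sqrt\eta\,\tilde n}{\sqrt{1+\eta}},\qquad y_2=\frac{y-\tilde n/\sqrt\eta}{\sqrt{1+\eta}}.$$
Then $y_i=A\tilde x+n_i$, where $\tilde x$ is the true signal divided by $\sqrt{1+\eta}$. The noises $n_1\sim\CN(0,I_N)$ and $n_2\sim\CN(0,\eta^{-1}I_N)$ are independent.

\begin{defn} (Joint Typicality) A vector $x\in\Sigma$ with support $\mathcal I$ is $\delta$-jointly typical with $y_1$ if
$$\big|\,|y_1-Ax|^2-1\big|\le\delta\qquad\text{and}\qquad|\Pi_{\spn A_{\mathcal I}}(y_1-Ax)|\le\delta.$$
\end{defn}
This is the test of \cite{AT}, applied to vectors close to the least squares fit on their support.

Let $x^\circ$ minimize $|y_1-Ax|$ over $\Sigma$. Put $B_0=\supp x^\circ$ and $T=\lceil\delta^{-2}\rceil$. For $t<T$, let $B_{t+1}$ be the set that Lemma \ref{lem:reg}(b) assigns to $(y_1,B_t)$. This uses the lemma for finitely many values of $K$, and we assume from now on that $A$ satisfies all of its conclusions. Put $V_t=\spn(y_1,A_{B_t})$. The decoder forms the list
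$$\mathcal L=\big\{x\in\Sigma:\ x\text{ is $\delta$-jointly typical with }y_1,\ \ |\Pi_{V_T}(y_2-Ax)|\le\delta\big\}.$$
The space $V_T$ has dimension $O(L)=o(N)$ and is independent of $n_2$. Chi-square tail bounds therefore give $c>0$ such that, for every signal,
\begin{equation}\label{cover}
\PP(\tilde x\notin\mathcal L)\le e^{-cN}.
\end{equation}
Every $x\in\mathcal L$ has $|A(x-x^\circ)|\le2|y_1-Ax|\le3$. By (\ref{rip}),
\begin{equation}\label{local}
\|x-x^\circ\|\le3/c_1 .
\end{equation}
The next lemma holds for all values of $y_1$ and $y_2$.

\begin{lem}\label{lem:diam}
(a) If $R<C_*(D)$ and $\delta$ is small enough, then $\|x-x'\|^2\le2D$ for all $x,x'\in\mathcal L$.

(b) If $R<C(D)$, $\epsilon>0$ and $\delta$ is small enough, then $\|x-x'\|^2\le\epsilon$ for all $x,x'\in\mathcal L$ whose non-zero entries have squared modulus at least $D/L$.

The required size of $\delta$ depends only on $R$, $D$ and $\epsilon$.
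\end{lem}

\begin{IEEEproof}
Implied constants in this proof depend only on $R$. Let $x,x'\in\mathcal L$. By (\ref{local}), both have bounded energy outside $B_0$. So there is $t<T$ for which both have norm $O(\delta)$ on $B_{t+1}\setminus B_t$.

In case (a) let $G=(\supp x\cap\supp x')\setminus B_{t+1}$, and in case (b) let $G=\emptyset$. Put $U=V_t+\spn A_G$. Let $u$ be the restriction of $x$ to $B_t\cup G$, and let $w$ be its restriction to the complement of $B_{t+1}\cup G$. Define
$$p=\|w\|^2,\qquad z=\Pi_UAw,\qquad d=|\Pi_U^\perp Aw|^2,\qquad f=\Pi_U(y_1-Ax).$$
Define the primed quantities from $x'$ in the same way, and put $h=\|u-u'\|^2$.

The projection of $A(x-x')$ onto $V_t$ has norm at most $2\delta$, by the definition of $\mathcal L$. So does its projection onto $\spn A_G$, by typicality. By (\ref{split}), $|\Pi_UA(x-x')|=O(\delta)$. Since $Au,Au'\in U$, this gives
\begin{equation}\label{rel1}
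f'=f+O(\delta),\qquad A(u-u')=z'-z+O(\delta).
\end{equation}
Since $y_1\in U$, we have $y_1-Ax=f-\Pi_U^\perp Aw+O(\delta)$. By typicality, this vector has norm $1+O(\delta)$, and its inner product with $Aw$ is $O(\delta)$. Hence
\begin{equation}\label{rel2}
|f|^2+d=1+O(\delta),\qquad\langle f,z\rangle=d+O(\delta).
\end{equation}
The same holds for the primed quantities. In particular $d'=d+O(\delta)$.

Suppose that the lemma fails along a sequence with $\delta\to0$. The numbers $p,p',d,h,\rho(G),\rho(w),\rho(w')$ and the Gram matrix of $f,z,z'$ are bounded. Pass to a subsequence on which they converge, and use the same letters for the limits. Then
$$|f|^2=1-d,\qquad\langle f,z\rangle=\langle f,z'\rangle=d.$$

By (\ref{reg}), applied to $(G,w,0)$ and $(G,w',0)$, both $\Phi_U(w)$ and $\Phi_U(w')$ stay bounded. So $p$ and $p'$ are within constant factors of $d$, and $|z|^2,|z'|^2=O(d)$. If $d=0$, then $p=p'=0$ and $z=z'=0$, and $h=0$ by (\ref{rip}) and (\ref{rel1}). This gives $\|x-x'\|\to0$, contrary to our assumption.

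Thus $d,p,p'>0$. Also $d<1$, because $\langle f,z\rangle\neq0$. Put $v=d/(1-d)$. Then $z=vf+\zeta$ and $z'=vf+\zeta'$, with $\zeta,\zeta'$ orthogonal to $f$, and $d+|z|^2=v+|\zeta|^2$. Substituting in (\ref{Phi}),
\begin{equation}\label{lim}
\lim\Phi_U(w)=F(v,p)+\frac{|\zeta|^2}p,\qquad\lim\Phi_U(w')=F(v,p')+\frac{|\zeta'|^2}{p'}.
\end{equation}

\emph{Case (b).} The lower bound on the entries gives $\rho(w)\le R\min(1,p/D)$. Apply (\ref{reg}) to $(\emptyset,w,0)$ and use (\ref{Cvar}) and (\ref{lim}). We obtain
$$C(p)\le R\min(1,p/D)<C(D)\min(1,p/D).$$
This is impossible, since $C$ is concave and increasing and $C(0)=0$.

\emph{Case (a).} Here $(G,w,w')$ is a triple, and $\|x-x'\|^2\to h+p+p'=:2D'$ with $D'\ge D$. Put $r=\rho(G)+\rho(w)+\rho(w')$. By (\ref{reg}) and (\ref{lim}),
\begin{equation}\label{A1}
F(v,p)+F(v,p')+\frac{|\zeta|^2}p+\frac{|\zeta'|^2}{p'}\le r.
\end{equation}
The set $G$ lies in both supports, so $\rho(u-u')\le2R-r$. For all $s>0$ and $\lambda\ge0$ we have $\Lambda(s)\ge\log(1+\lambda)-\lambda s$, because $\Lambda((1+\lambda)s)\ge0$. Apply Lemma \ref{lem:reg}(a) to $u-u'$, use (\ref{rel1}), and take $\lambda=h/(p+p')$. This gives
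\begin{equation}\label{A2}
\log\Big(1+\frac h{p+p'}\Big)\le2R-r+\frac{|\zeta-\zeta'|^2}{p+p'},
\end{equation}
which also holds trivially when $h=0$. By Cauchy--Schwarz, the last term is at most $|\zeta|^2/p+|\zeta'|^2/p'$.

Let $\bar p=2pp'/(p+p')$, so that $\bar p\le D'$. A direct computation gives
$$F(v,p)+F(v,p')=2F(v,\bar p)+\log\frac{p+p'}{2\bar p}.$$
Adding (\ref{A1}) and (\ref{A2}), we get $2F(v,\bar p)+\log(D'/\bar p)\le2R$. By (\ref{Cvar}) and (\ref{Cstar}), $C_*(D)\le C_*(D')\le R$, a contradiction.
\end{IEEEproof}

\subsection{Proofs of Theorems for Different Error Metrics}\label{ss:ach}

\subsubsection{Proof of Theorem \ref{thm1} (Error Metric 2)}
Choose $\eta$ so that $D=S/(1+\eta)$ satisfies $R<C(D)$. Take $\delta$ from Lemma \ref{lem:diam}(b), with $\epsilon<\alpha D$. The decoder looks for an element of $\mathcal L$ with exactly $L$ non-zero entries, each of squared modulus at least $D/L$, and outputs its support. If $\tilde x\in\mathcal L$, such an element exists and misses at most $\epsilon L/D<\alpha L$ indices of the true support. The theorem follows from (\ref{cover}).

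\subsubsection{Proof of Theorem \ref{thm3} (Error Metrics 4 and 5)}
Choose $D$ and $\eta$ with $R<C_*(D)$ and $S':=(1+\eta)D<S$. By Lemma \ref{lem:diam}(a), the set $\mathcal K=\sqrt{1+\eta}\,\mathcal L$ has diameter at most $\sqrt{2S'}$. It contains the signal with probability at least $1-e^{-cN}$. This settles Error Metric 5.

By Jung's theorem, a set of diameter $\Delta$ in a Euclidean space lies in a ball of radius $\Delta/\sqrt2$. The center $\hat x$ of such a ball for $\mathcal K$ settles Error Metric 4.

If $\mathcal K$ is empty, put $\hat x=\sqrt{1+\eta}\,x^\circ$. We have $\|x^\circ-\tilde x\|\le2|n_1|/c_1$. Together with (\ref{local}), this bounds the fourth moment of the error of $\hat x$, uniformly in the signal. By Cauchy--Schwarz, the event $\tilde x\notin\mathcal L$ contributes $o(1)$ to the risk. Hence $\mathcal R(A)\le C_*^{-1}(R)+o(1)$ with high probability, which gives both upper bounds in Corollary \ref{coro}.

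\subsubsection{Proof of Theorem \ref{thm3} (Error Metric 3)}
Let $\mathcal K'$ consist of the elements of $\mathcal K$ with energy $P$, and suppose that it is non-empty. We must turn it into a single set of $L$ indices. Put $b=L^{-1/8}$ and, for $x,x'\in\mathcal K'$,
$$\Psi(x,x')=\sum_{j:\ |x_j|\le b,\ x'_j=0}|x_j|^2+(1-b)^2\sum_{j:\ |x_j|>b,\ |x'_j|\le b^2}|x_j|^2.$$
An index $j$ contributes only if $|x_j|>|x'_j|$, and it then contributes at most $|x_j-x_j'|^2$. So
$$\Psi(x,x')+\Psi(x',x)\le\|x-x'\|^2\le2S'.$$
Therefore $\E\Psi(X,X')\le S'$ whenever $X$ and $X'$ are independent and identically distributed on $\mathcal K'$. There are only finitely many distinct functions $\Psi(\cdot,x')$, and they are bounded. The minimax theorem thus gives a random $X'\in\mathcal K'$ with $\E\Psi(x,X')\le S'$ for every $x\in\mathcal K'$.

Put in $\mathcal J$ every index with $\PP(|X'_j|>b^2)\ge b$. There are at most $Pb^{-5}=PL^{5/8}$ of these. Include each other index independently with probability $(1-b)\PP(X'_j\ne0)$. The number so included has mean at most $L-L^{7/8}$ and variance at most $L$. Hence $|\mathcal J|\le L$ with probability $1-o(1)$, and we enlarge $\mathcal J$ to size $L$.

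Fix $x\in\mathcal K'$. Bound its missed energy by counting as missed every index with $|x_j|>b$ that was not included in the first step. Such an index contributes at least $(1-b)^3|x_j|^2$ to $\E\Psi(x,X')$. An index with $|x_j|\le b$ is missed with probability at most $\PP(X_j'=0)+b$. So our bound has mean at most $S'+3bP$ and variance at most $b^2P$. Since $S'<S=\gamma P$, Chebyshev's inequality and (\ref{cover}) complete the proof.

\section{Proofs of Converses}\label{sec:conv}

Each converse constructs a distribution on signals that depends on $A$. For Gaussian matrices, we combine the planting method \cite{ACO} with soft covering \cite{HV}. Reeves, Xu and Zadik \cite{RXZ} used a related comparison with a Gaussian output distribution for signals independent of $A$.

\subsection{Planted Codewords}

Let $Q=\lfloor M/(2L)\rfloor$, and fix $2L$ disjoint sections of $Q$ indices each. Take $\ell$ of these sections, where $\ell\log Q/N\to r>0$. For a constant $p>0$, let $\mathcal W$ be the set of $Q^\ell$ vectors that have one entry $\sqrt{p/\ell}$ in each chosen section and vanish elsewhere.

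For $m\in\mathbb C^N$ and $0<d\le p$, let $g_{m,d}$ be the density of $\CN(m,dI_N)$ with respect to $\CN(0,pI_N)$, and put
$$Z=Z_{m,d}(A)=Q^{-\ell}\sum_{w\in\mathcal W}g_{m,d}(Aw).$$
Under the \emph{planted law} $\PP^*$, a codeword $w^*$ is uniform on $\mathcal W$, and $A$ has density $g_{m,d}(Aw^*)$ with respect to the Gaussian law $\PP$. Thus $Aw^*\sim\CN(m,dI_N)$. The marginal density of $A$ is $Z$. Given $A$, the law of $w^*$ is proportional to $g_{m,d}(Aw)$.

\begin{lem}\label{lem:plant} Fix $p$, $d$ and $\kappa\ge0$ with $\kappa/p+\Lambda(d/p)<r$. The following hold uniformly over $|m|^2\le\kappa$.

(a) For each $\epsilon>0$ there is $c>0$ such that, under $\PP^*$, the support of $w^*$ and that of a conditionally independent copy given $A$ share at least $\epsilon\ell$ indices with probability at most $e^{-cN}$.

(b) $\PP(Z\ge1/4)\ge e^{-o(N)}$.

(c) If $L\le M^{1/12}$ and $\kappa\le0.55\,pr$, then $\E|Z-1|\to0$.
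\end{lem}

\begin{IEEEproof}
Let $I$ be a subset of the $\ell$ sections, and put $q=|I|/\ell$ and $t=1-d/p$. Consider the part of the sum $Aw^*$ that comes from $I$. Its law is $\CN(0,qpI_N)$ for a Gaussian matrix, and $\CN(qm,qp(1-qt)I_N)$ under $\PP^*$. Let $g_I$ be the likelihood ratio of the second law to the first, evaluated at this partial sum, with $g_\emptyset=1$. A Gaussian integral gives
\begin{equation}\label{renyi}
\frac1N\log\E^*g_I^\theta=-\theta\log(1-qt)-\log(1+\theta qt)+\frac{\theta(1+\theta)q|m|^2}{p(1+\theta qt)}.
\end{equation}
The first two terms are convex in $q$ and vanish at $q=0$. So the right side is at most $q\theta\,(\kappa/p+\Lambda(d/p)+O(\theta))$.

Put $Y_I=Q^{-|I|}g_I$. Since $|I|\log Q=qN(r+o(1))$, there are constants $\theta\in(0,1)$ and $c_0>0$ such that
\begin{equation}\label{frac}
\E^*Y_I^\theta\le e^{-c_0qN}\qquad\text{for all }I.
\end{equation}
Let $Z_I$ be the contribution to $Z$ of the codewords that agree with $w^*$ exactly on $I$. Let $\mathcal F$ be generated by $w^*$ and the columns in its support. The other columns are still independent and Gaussian, so $\E^*[Z_I\mid\mathcal F]\le Y_I$. By Jensen's inequality, $\E^*Z_I^\theta\le\E^*Y_I^\theta$. Note also that $\PP^*(Z\le s)=\E[Z;Z\le s]\le s$ for every $s>0$.

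(a) The probability in question is $\E^*\big[\sum_{|I|\ge\epsilon\ell}Z_I/Z\big]$. The ratio is at most one, so it is at most its own $\theta$-th power. The probability is therefore at most $s+s^{-\theta}2^\ell e^{-c_0\epsilon N}$. Take $s=e^{-c_0\epsilon N/2}$ and recall that $\ell=o(N)$.

(b) By (\ref{frac}), $\E^*Z^\theta\le2^\ell$. So the event $\frac14\le Z\le2^{(\ell+2)/\theta}$ has planted probability at least $\frac12$. Its Gaussian probability is then at least $2^{-1-(\ell+2)/\theta}=e^{-o(N)}$.

(c) For $q\le\epsilon$, use (\ref{renyi}) with exponent $2/5$. The first two terms sum to $O(q^2)$, and $\frac25(1-\frac75\cdot0.55)=0.092$. For small $\epsilon$ and large $M$, this gives $\E^*Y_I^{2/5}\le Q^{-0.091|I|}$. Since $\ell=O(Q^{1/11})$,
$$\sum_{1\le|I|\le\epsilon\ell}\E^*Y_I^{2/5}\le\sum_{k\ge1}\big(\ell Q^{-0.091}\big)^k\to0.$$
Using (\ref{frac}) for the larger sets, we find that $\sum_{I\ne\emptyset}Y_I\to0$ in planted probability.

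Hence there are events $H\in\mathcal F$ with $\PP^*(H)\to1$ and $\E^*[Z;H]\le1+o(1)$. Since $\E^*[1/Z]\le1$, the non-negative variable $Z+1/Z-2$ has expectation $o(1)$ on $H$. So $Z\to1$ in planted probability, and $\E|Z-1|=2\E^*(1-1/Z)_+\to0$.
\end{IEEEproof}

\subsection{Proof of Theorems \ref{thm2} and \ref{thm4}(a) (Weakly Received Signals)}\label{ss:one}

Let $C(p)<R$ and $\ell\in\{L-1,L\}$, so that $r=R$. Let $v(1+v)=p$. Given $A$, draw $w\in\mathcal W$ with probability proportional to $g_{0,v}(Aw)$, and let $y=Aw+n$. Let $w'$ be an independent sample from the posterior law of $w$ given $(A,y)$. Let $b_\epsilon(A)$ be the probability, given $A$, that $w$ and $w'$ share at least $\epsilon\ell$ indices. We claim that, for Gaussian $A$ and every $\epsilon>0$,
\begin{equation}\label{overlap}
b_\epsilon(A)\to0\quad\text{in probability.}
\end{equation}

First let $(w,A)$ have the planted law with parameters $(0,v)$. Then $y\sim\CN(0,(1+v)I_N)$. Given $y$, the pair $(w,A)$ has the planted law with $m=vy/(1+v)$ and $d=v/(1+v)$. The value $|m|^2$ concentrates exponentially around $v^2/(1+v)$, and
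$$\frac{v^2}{(1+v)p}+\Lambda(d/p)=F(v,p)=C(p)<R.$$
Lemma \ref{lem:plant}(a) therefore gives $\E[Z_{0,v}(A)\,b_\epsilon(A)]\le e^{-cN}$ for some $c>0$.

It remains to show that $Z_{0,v}(A)\ge e^{-o(N)}$ with high probability. Put $\lambda=1/v-1/p>0$, and write $Z_{0,v}(A)=(p/v)^Ne^{-\chi(A)^2}$ with $\chi\ge0$. By the Gibbs variational principle,
$$\chi(A)=\min_\pi\Big(\lambda\,\E_{w\sim\pi}\|Aw\|^2+\mathrm{KL}(\pi\,\|\,\text{uniform})\Big)^{1/2},$$
where $\pi$ ranges over distributions on $\mathcal W$. So $\chi$ is $\sqrt{\lambda p}$-Lipschitz in the Frobenius norm, and Gaussian concentration gives $\PP(|\chi-\E\chi|>s)\le2e^{-s^2/(\lambda p)}$.

Since $\Lambda(v/p)<R$, Lemma \ref{lem:plant}(b) shows that $\chi^2\le N\log(p/v)+\log4$ with probability at least $e^{-o(N)}$. Hence $\chi\le\sqrt{N\log(p/v)}+o(\sqrt N)$ with high probability. This proves (\ref{overlap}).

Let $\pi_j$ be the posterior probability that $w_j\ne0$. By (\ref{overlap}), $\E[\sum_j\pi_j^2\mid A]=o(L)$ with high probability. Consider a set $\mathcal J$ of $L$ indices and a unit vector $a$, both chosen by a decoder. By Cauchy--Schwarz, their posterior expectations satisfy
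$$\E\,|\mathcal J\cap\supp w|\le\Big(L\sum_j\pi_j^2\Big)^{1/2},\qquad\E\,|a^*w|\le\Big(\frac p\ell\sum_j\pi_j^2\Big)^{1/2}.$$
So $|\mathcal J\cap\supp w|=o(L)$ and $a^*w=o(1)$ in probability, uniformly over decoders. We now treat each metric.

\begin{itemize}
\item \emph{Error Metric 2.} Take $p=S$, $\ell=L$ and $x=w$. Every decoder finds only $o(L)$ indices of the support.
\item \emph{Error Metric 3.} Take $p\in(\gamma P,P)$ with $C(p)<R$, and $\ell=L-1$. Add to $w$ one fixed entry of energy $P-p$ outside the chosen sections. Every decoder misses energy at least $p-o(1)>\gamma P$.
\item \emph{Error Metric 4.} Take $p>S$ with $C(p)<R$, and $x=w$. With $a$ in the direction of $\hat x$, we have $\|\hat x-w\|^2\ge p-|a^*w|^2=p-o(1)$.
\item \emph{Error Metric 5.} Use the same signal. If $\mathcal K$ is the output, then by Jensen's inequality $\PP(w\in\mathcal K)^2\le\PP(w,w'\in\mathcal K)\le\PP(\|w-w'\|^2\le2S)$. This tends to zero by (\ref{overlap}).
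\end{itemize}

\subsection{Proof of Theorem \ref{thm4}(b) (Two Families with the Same Output)}\label{ss:two}

A decoder for Error Metric 4 with parameter $S$ gives one for Error Metric 5 with parameter $2S$. So it suffices to treat Error Metric 5, and by part (a) we may assume $S>2$. Choose $\sigma\in(0,1)$ with $2/\sigma>S$ and $C_*(2/\sigma)<R$. Since
$$C_*(2/\sigma)=\Big(\log4-\frac\sigma2\Big)+\frac12\Lambda(\sigma),$$
there are $r_1>\log4-\sigma/2$ and $r_2>\Lambda(\sigma)/2$ with $r_1+r_2<R$. Put $\ell_i=\lfloor r_iL/R\rfloor$. We use three disjoint groups of sections, of sizes $2\ell_2$, $\ell_1$ and $\ell_1$.

On the first group, apply Lemma \ref{lem:plant}(c) with $p=h:=4(1-\sigma)/\sigma$, $d=\sigma h$ and $\kappa=0$. The planted and Gaussian laws of $A$ are then at total variation distance $o(1)$. Under the planted law, $|Aw^*|^2\to\sigma h$. So, with high probability, a Gaussian matrix has a codeword $\xi$ with
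$$\|\xi\|^2=h,\qquad|A\xi|^2\le\sigma h+o(1).$$
Write $\xi=u-u'$, where $u$ and $u'$ have disjoint supports of size $\ell_2$. Put $z=A\xi/2$, so that $|z|^2\le1-\sigma+o(1)$. Condition on the columns of the first group.

On the second group, take $p=2$ and draw $w$ with probability proportional to $g_{-z,1}(Aw)$. Let $\omega$ be the density of $\CN(-z,2I_N)$. By Bayes' rule, the density of $Aw+n$ given $A$ is
$$\omega(y)\,\frac{Z_{m(y),1/2}(A)}{\int\omega(y')Z_{m(y'),1/2}(A)\,dy'},\qquad m(y)=\frac{y-z}2.$$
Under $\omega$ we have $|m(y)|^2=|z|^2+\frac12+o(1)$ in probability. Take $\kappa=\frac32-\sigma+\epsilon$. For small $\epsilon>0$,
$$\frac\kappa2+\Lambda\Big(\frac14\Big)=\log4-\frac\sigma2+\frac\epsilon2<r_1,\qquad\kappa\le1.1\,r_1 .$$
Lemma \ref{lem:plant}(c) applies whenever $|m(y)|^2\le\kappa$, and $\E|Z-1|\le2$ otherwise. Hence
$$\E\int\omega(y)\,\big|Z_{m(y),1/2}(A)-1\big|\,dy\to0.$$
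With high probability, the observation produced by the signal $x=u+w$ is therefore within $o(1)$ of $\CN(Au-z,2I_N)$ in total variation.

Repeat this on the third group, with $z$ in place of $-z$, to obtain $x'=u'+w'$. Its observation is within $o(1)$ of $\CN(Au'+z,2I_N)$. Since $Au-z=Au'+z$, the two observations can be coupled to agree with probability $1-o(1)$.

Both signals lie in $\Sigma$, and they always satisfy
$$\|x-x'\|^2=h+4=4/\sigma>2S.$$
A set of diameter $\sqrt{2S}$ contains at most one of them. Thus $p_{\max}(A)\ge\frac12-o(1)$.

For any $\hat x$, the average of $\|\hat x-x\|^2$ and $\|\hat x-x'\|^2$ is at least $1/\sigma$. The same coupling therefore gives $\mathcal R(A)\ge1/\sigma-o(1)$. Letting $2/\sigma$ increase to $C_*^{-1}(R)=e^{2R+1}/8$ completes the proof of Corollary \ref{coro}.

\subsection{Proof of Theorem \ref{thm5} (Arbitrary Matrices)}\label{ss:all}

We first check the properties of $\bar C$. The point $s=1/(1+\lambda)$ is admissible and gives the value $F(sS,S)$, so $\bar C\ge C$. If $\lambda<S/(1+S)$, the bracket increases on $[0,1]$. Its maximum is then $\log(1+S\log(1+\lambda)/\lambda)<\log(1+S)$. For every $\lambda$, the unconstrained maximum over $s$ is $\log S-1+\log(1+1/\lambda)+\lambda/S$. Taking $\lambda=C(S)/2$, and noting that $C(S)=\log S-1+o(1)$, gives the last assertion.

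We may now assume $R\ge C(S)$. Fix $0<\lambda\le C(S)/2$, so that $\lambda\le R/2$. Let $\mathcal X_k$ be the set of vectors in $\mathbb Z^M$ with exactly $k$ non-zero entries and $\ell_1$ norm at most $L+k$. Put
$$W_k=\sum_{c\in\mathcal X_k}e^{-\lambda\|Ac\|^2/L}.$$
We show that every matrix has many weakly received signals, in the sense that
\begin{equation}\label{WL}
\frac1N\log W_L\ge R-\log(1+\lambda)-o(1).
\end{equation}

Let $\ell$ be the largest even integer not exceeding $L$. Let $c$ be a sum of $\ell$ independent, uniformly chosen, signed coordinate vectors. For $\xi\sim\CN(0,I_N)$, the Gaussian Fourier transform gives
$$\E e^{-\lambda\|Ac\|^2/L}=\E\,\psi(\xi)^\ell,\qquad\psi(\xi)=\frac1M\sum_j\cos\Big(2\sqrt{\lambda/L}\ \mathrm{Re}\,\xi^*a_j\Big),$$
where $a_j$ are the columns of $A$. Put $s_0=1/(1+\lambda)$, and let $g$ be the density of $\CN(0,s_0I_N)$ with respect to the law of $\xi$. By Jensen's inequality and the power constraint,
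$$\E[g\psi]=\frac1M\sum_je^{-s_0\lambda\|a_j\|^2/L}\ge e^{-(1+o(1))s_0\lambda N/L}.$$
With $\theta=1/(\ell-1)$, H\"older's inequality gives $(\E[g\psi])^\ell\le\E\psi^\ell\,(\E g^{1+\theta})^{1/\theta}$. By (\ref{renyi}) with $q=1$ and $m=0$, the last factor is $e^{N(\Lambda(s_0)+o(1))}$. Since $s_0\lambda+\Lambda(s_0)=\log(1+\lambda)$,
\begin{equation}\label{lap}
\E e^{-\lambda\|Ac\|^2/L}\ge e^{-N(\log(1+\lambda)+o(1))}.
\end{equation}

Next we account for cancellations in $c$. Let $b\in\mathbb Z^M$ have $k$ non-zero entries. Then $\PP(c=b)$ equals $\ell!(2M)^{-\ell}$ times the coefficient of $t^\ell$ in
$$\prod_{j=1}^M\sum_{i\ge0}\frac{t^{2i+|b_j|}}{i!\,(i+|b_j|)!}.$$
For $0<t\le1$, this product is at most $t^ke^{Mt^2}$. Taking $t^2=\ell/M$ gives $\PP(c=b)\le e^\ell(\ell/M)^{(\ell+k)/2}$. By (\ref{lap}), some $k\le L$ satisfies
$$\frac1N\log W_k\ge\Big(1+\frac kL\Big)\frac R2-\log(1+\lambda)-o(1).$$

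Extend each element of $\mathcal X_k$ by $L-k$ entries $\pm1$ outside its support. There are at least $(M/L)^{L-k}$ extensions. On average, they increase $\|Ac\|^2$ by at most $(1+o(1))(L-k)N$. Each element of $\mathcal X_L$ arises at most $2^L$ times. By Jensen's inequality,
$$\frac1N\log W_L\ge\frac1N\log W_k+\Big(1-\frac kL\Big)(R-\lambda)-o(1).$$
Since $R-\lambda\ge R/2$, this proves (\ref{WL}).

Finally, draw $c\in\mathcal X_L$ with probability proportional to $e^{-\lambda\|Ac\|^2/L}$, and use the signal $x=\mu c$. Put $s=\E|Ac|^2/L$. The entropy of $c$ satisfies
$$\frac{H(c)}N=\lambda s+\frac1N\log W_L,\qquad\frac{H(c)}N\le\frac1N\log|\mathcal X_L|\le R+o(1).$$
By (\ref{WL}), $\lambda s\le\log(1+\lambda)+o(1)$.

We now apply the MISO argument of \cite{AT} to this distribution. The received power is $sS$, so $I(c;y)\le N\log(1+sS)$. When the decoder succeeds, $c$ is determined by its output, at most $\alpha L$ further indices, and $O(L)$ further bits. Fano's inequality gives $H(c\mid y)\le N(\alpha R+o(1))$. Combining these bounds with (\ref{WL}),
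$$(1-\alpha)R\le\log(1+\lambda)-\lambda s+\log(1+sS)+o(1).$$
Letting $M\to\infty$ and taking the infimum over $\lambda$ proves the theorem.

\section{Linear Regime}\label{sec:lin}

Condition (\ref{regime}) allows $L/M$ to vanish arbitrarily slowly. The thresholds therefore carry over to the linear regime of \cite{AT} when the ratio $\beta=M/L$ is large.

\begin{thm} Fix $R>0$ and one of the error metrics. Let $L=\lfloor M/\beta\rfloor$ and $N=\lceil L\log\beta/R\rceil$, and let $A$ be Gaussian. If $R<C(S)$ for Error Metric 2, or $R<C_*(S)$ for Error Metrics 3, 4 and 5, then
$$\lim_{\beta\to\infty}\limsup_{M\to\infty}\E\,p_{\max}(A)=0.$$
If $R>C(S)$, then for each of the four metrics
$$\lim_{\beta\to\infty}\liminf_{M\to\infty}\E\,p_{\max}(A)=1.$$
\end{thm}
\begin{IEEEproof}
If one of these statements failed, there would be $\beta_i\to\infty$ and $M_i\ge i\beta_i$ along which $\E\,p_{\max}(A)$ stays away from the stated limit. This sequence satisfies (\ref{regime}), which contradicts Theorems \ref{thm1}--\ref{thm4}.
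\end{IEEEproof}

\end{document}
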